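# RecZO: Zeroth-Order Variance Reduction with an Optimal, Triple-Logarithmic Estimator State

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimization (ZO) suits fine-tuning because it needs little memory beyond the weights. The main theorem of TeZO states the rate $O((d/T)^{1/2})$ at nearly this memory. Variance reduction gives $O((d/T)^{2/3})$ under the same assumptions, but keeps extra model-sized vectors. In this paper, we determine how much state a variance-reduced estimator needs. Tracking the gradient to accuracy $\epsilon$ under noise $\sigma$, at the query cost of SPIDER, takes $\Theta(\log\log\log(\sigma/\epsilon))$ bits per parameter. The upper bound comes from RecZO, which discards its past estimates and later recalls them exactly from short fingerprints. The lower bound covers all adaptive randomized trackers. The resulting optimizer attains the rate $O((d/T)^{2/3})$ with rank-one perturbations. Its total memory, weights included, exceeds the information-theoretic minimum by only $\log_2\log_2\log_2(\sigma/\epsilon)+O(1)$ bits per parameter.

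## 1. Introduction

MeZO (Malladi et al., 2023) showed that large language models can be fine-tuned from forward passes at about the memory of inference. TeZO (Sun et al., 2025) builds its perturbations from a few stored factor vectors. For $\lambda$-smooth sample losses, gradient variance $\sigma^2$ and initial gap $D_0$, its main theorem bounds the average squared gradient norm by $O(\sqrt{\lambda D_0d\sigma^2/T})$. Reaching $\|\nabla f\|\le\epsilon$ then costs $O(d\epsilon^{-4})$ queries. Recursive variance reduction needs only $O(d\epsilon^{-3})$ queries (Fang et al., 2018; Ji et al., 2019), but it stores a gradient estimate and a reference point.

**Our Motivations.** One real number can encode several, so memory must be compared in bits. Rounding the recursive estimator directly costs order $\log(\sigma/\epsilon)$ bits per parameter, because about $\sigma/\epsilon$ rounding errors accumulate between restarts. This is the same order as the weights themselves. We therefore ask: *how many bits does a variance-reduced estimator really need?*

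With $N=\lambda D_0/\epsilon^2$, our contributions are:

- We construct a gradient tracker with $\log_2L+O(1)$ bits per parameter whose excess query exponent decays geometrically in $L$. A triple-logarithmic number of bits removes the excess (Theorem 1).
- We obtain an optimizer with $O(d\epsilon^{-3})$ queries and nearly minimal total memory. For every $\eta>0$, it needs only $O_\eta(1)$ bits per parameter above the minimum to reach $O(d\epsilon^{-3-\eta})$ queries (Theorem 2).
- We prove that the triple logarithm is necessary for tracking. With $B$ bits per parameter, the optimal excess exponent is $\exp(-2^{\Theta(B)})$, so no constant $B$ suffices (Theorem 3).

*Table 1. Cost of reaching $\|\nabla f\|\le\epsilon$. Additive polylogarithmic memory is omitted.*

| Method | Queries | Total memory | Own randomness |
|---|---|---|---|
| TeZO, as stated | $d\epsilon^{-4}$ | $d+O(r\sqrt d)$ reals | $O(\sqrt d+T)$ reals |
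| ZO-SPIDER-Coord | $d\epsilon^{-3}$ | several vectors of $d$ reals | output index |
| RecZO, fixed $L$ | $d\epsilon^{-3-3(2/3)^L}$ | $d(\log_2N+O(1))$ bits | output index |
| RecZO, largest $L$ | $d\epsilon^{-3}$ | $d(\log_2N+\log_2\log_2\log_2\frac\sigma\epsilon+O(1))$ bits | output index |
| Any method | unlimited | at least $d(\log_2N-1)-1$ bits | unlimited |

## 2. Related Work

**Zeroth-Order Optimization.** The bound $O(d\epsilon^{-4})$ goes back to Ghadimi & Lan (2013). Xia & Yuan (2026) prove a matching lower bound when only the population loss is assumed smooth. With smooth sample losses, the best bound we know is the $O(d\epsilon^{-3})$ of Fang et al. (2018) and Ji et al. (2019). The latter also use coordinate differences and are our closest predecessor. Gautam et al. (2024) apply variance reduction to fine-tuning, with additional memory. Nested reference points on $O(\log\log)$ levels are due to Zhou et al. (2018).

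**Optimization with Few Bits.** Our memory model and the volume argument for the output come from Woodworth & Srebro (2019). Quantized variance reduction appears in Alistarh et al. (2017) and De Sa et al. (2018). We borrow shifted rounding, which makes repeated computations agree, from Saks & Zhou (1999) and Impagliazzo et al. (2022). Decoding a hash with side information is the idea of Slepian & Wolf (1973), used for distributed gradients by Davies et al. (2021). Our lower bound adapts the multiscale information argument of Braverman et al. (2020) for the coin problem, and the Gaussian mixture bound of Kakade & Ng (2004).

**Our work.** The query count $d\epsilon^{-3}$ is known. Our contribution is the memory at which it is attained, together with the matching lower bound on the estimator's state.

## 3. Preliminaries

**Notations.** We identify $W\in\mathbb R^{m\times n}$ with a vector in $\mathbb R^d$, so each coordinate direction $e_i$ is a rank-one matrix. Unmarked norms are Euclidean, and $c,C$ and the constants in $O(\cdot)$ are absolute. Put
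$$\Lambda(\delta)=\tfrac{\delta}{\sqrt d}\mathbb Z^d,\qquad \mathcal B(\alpha)=\{z\in\mathbb Z^d:\|z\|_1\le\alpha d\}.$$
Rounding to the nearest point of $\Lambda(\delta)$ moves a vector by at most $\delta/2$.

**ZO Optimizer.** We minimize $f(W)=\mathbb E f(W,\xi)$, where $f(W_0)-\inf f\le D_0$. The point $W_0$ and the problem constants are given. An *$S$-bit method* has at most $2^S$ states. In each call it chooses up to four points from its state, receives their losses on one fresh sample, and updates its state. Each loss value counts as one query. The output is a function of the state. Randomized methods may toss fresh coins, and computation between calls is unrestricted.

**Low-rank ZO.** TeZO takes central differences along $Z_t=\sum_{s\le r}\tau_{s,t}\,u_s\circ v_s$. Its algorithm draws $u_s,v_s$ once, whereas its proof averages over them at every step. This matters, since frozen factors confine $W_t-W_0$ to an $r$-dimensional span. By symmetry under signed row and column permutations, the projector onto this span has mean $(r/d)I$. Hence $f=\frac\lambda2\|W-W_\star\|^2$ with gap $D_0$ gives $\mathbb E\|\nabla f(W_t)\|^2\ge2\lambda D_0(1-r/d)$ for all $t$. We compare with the rate as stated.

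**Gradient Tracking.** Let $F$ have $1$-smooth sample losses and gradient variance at most $\bar\sigma^2$. A path $x_0,\dots,x_{H-1}$ is revealed one point at a time, possibly adaptively, with
$$\|x_t-x_{t-1}\|\le1,\qquad\|\nabla F(x_t)\|\le U.$$
A *tracker* reads $x_{t-1}$ and $x_t$ for free and may query anywhere. It outputs $v_t$ before seeing $x_{t+1}$, and is *accurate at $t$* if $\|v_t-\nabla F(x_t)\|\le1$. This is the task of the SPIDER estimator between restarts. For $\bar\sigma=H$, that estimator spends $O(dH^2)$ queries.

## 4. Methodology

### 4.1 Sweeps and Exact Recall

A *sweep* estimates a target $\nabla F(a)$ or $\nabla F(a)-\nabla F(a')$ one coordinate at a time. At coordinate $i$ it takes a median of means of central differences along $e_i$, with radius $\rho$. For the second target, each observation uses the same sample at $a$ and $a'$. A sweep stores no vector.

Given a *pilot* $y\in\mathbb R^d$, a resolution $\delta$ and an integer $G$, let $q=\delta/\sqrt d$ and split $[0,1)$ into $G$ equal bins. Let $s$ be the midpoint of a bin containing the fractional parts of at most $d/G$ of the numbers $y_i/q$. Define
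$$Q(y')_i=\lfloor y'_i/q-s\rfloor.\tag{1}$$
Only a histogram of the pilot is needed to find $s$.

Two accurate estimates of one target have almost the same image under $Q$. We can therefore discard an estimate, keep a short linear fingerprint, and recover it exactly after estimating the target again.

### 4.2 Level-wise Tracking

Let $H=2^\kappa$ with integer $\kappa\ge1$, and let $1\le L\le L_*:=1+\lfloor\log_{3/2}\kappa\rfloor$. Set $\kappa_0=0$ and $\kappa_\ell=\lfloor\kappa(2/3)^{L-\ell}\rfloor$ for $1\le\ell\le L$. Define
$$\tau_\ell=H2^{-\kappa_\ell},\quad G_\ell=4^\ell,\quad\delta_*=2^{-5-\lceil\log_2L\rceil},\quad\delta_\ell=\max\{2^{-5-\ell},\delta_*\},\quad q_\ell=\delta_\ell/\sqrt d.$$
Then $\tau_\ell$ divides $\tau_{\ell-1}$, $\Lambda(\delta_\ell)\subseteq\Lambda(\delta_*)$, and $\sum_{\ell=1}^L\delta_\ell\le1/16$.

For $0\le\ell<L$, let $t'=\tau_\ell\lfloor t/\tau_\ell\rfloor$. The *anchor* $a_\ell(t)$ is $qQ(x_{t'})$, where (1) has pilot $x_{t'}$, resolution $G_\ell^2\tau_\ell$ and $G_\ell$ bins. Let $a_L(t)=x_t$. The *links*
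$$\mu_\ell(t)=\nabla F(a_\ell(t))-\nabla F(a_{\ell-1}(t)),\qquad1\le\ell\le L,$$
sum to $\nabla F(x_t)-\nabla F(a_0)$, where $a_0$ does not depend on $t$. Link $\ell$ changes only when $\tau_\ell$ divides $t$. It is swept with accuracy $\theta_\ell=\delta_\ell/(2G_\ell^2)$. Let $h_\ell$ be an additive fingerprint that is injective on $\mathcal B(8/G_\ell)$, as in Lemma 3.

**Algorithm 1 (RecZO tracker, time $t\ge1$).** Let $I=\{\ell\ge1:\tau_\ell\mid t\}$.

1. For $\ell\in I$, rename the current rounding $Q_\ell^-$. Sweep $\mu_\ell(t)$ and use the result as the pilot of a new rounding $Q_\ell$, with resolution $\delta_\ell$ and $G_\ell$ bins.
2. Make one pass over the coordinates. For $\ell\in I$, generate the entries of $z_\ell=Q_\ell(\text{sweep of }\mu_\ell(t))$ and $z'_\ell=Q_\ell^-(\text{sweep of }\mu_\ell(t-1))$. Add $\sum_{\ell\in I}q_\ell(z_\ell-z'_\ell)$ to $v$ entry by entry, keeping only $h_\ell(z_\ell)$ and $h_\ell(z'_\ell)$.
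3. For $\ell\in I$, find $\zeta_\ell\in\mathcal B(8/G_\ell)$ such that $h_\ell(\zeta_\ell)+h_\ell(z'_\ell)$ equals the stored fingerprint. Abort if there is none.
4. Subtract $\sum_{\ell\in I}q_\ell\zeta_\ell$ from $v$, store the fingerprints $h_\ell(z_\ell)$, and output $v_t=v$.

At $t=0$, the vector $v_0$ is a sweep of $\nabla F(x_0)$ with accuracy $1/2$, rounded to $\Lambda(\delta_*)$. The roundings $Q_\ell$ and fingerprints $h_\ell(z_\ell)$ are created as above for all levels, without changing $v$.

### 4.3 Application in the Optimizer

Rescale by $F(x,\xi)=\frac{100\lambda}{\epsilon^2}f(W_0+\frac{\epsilon x}{10\lambda},\xi)$. Then $F$ is $1$-smooth, $\bar\sigma=10\sigma/\epsilon$, the gap is at most $\Delta=100N$, and the goal is $\|\nabla F\|\le10$.

A large gradient needs more bits, but it permits coarser weights. For $\|w\|\ge6$, define $\mathrm{Move}(x,w)=(K,x')$ as follows. The length $K$ is the largest power of two not exceeding $\min\{\|w\|/6,H\}$. The point $x'$ is the nearest point of $\Lambda(K/2)$ to $x-\frac{3K}4w/\|w\|$.

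**Algorithm 2 (one RecZO epoch from $x\in\Lambda(1/2)$).**

1. Sweep $\nabla F(x)$ with accuracy $1$, keeping only the norm $\gamma$ of the result. If $\gamma\le9$, *flag* $x$ and end. Otherwise sweep again, rounding to $\Lambda(\lfloor\gamma\rfloor/8)$ to obtain $w$. Abort if its norm exceeds $2\gamma$ at any time or ends below $6$.
2. Let $(K,x')=\mathrm{Move}(x,w)$.
3. *(Monitor.)* Average $\lceil8\cdot10^6K(\bar\sigma^2+1)/H\rceil$ observations of $F(x',\xi)-F(x,\xi)$, each rounded to a multiple of $1/50$. If the sum of these averages over the epoch exceeds $H/50$, end at $x$.
4. Accept $x'$. If the accepted lengths $K$ sum to at least $H$, end at $x'$.
5. On the first move, discard $x$ and start the tracker at $x'$. On later moves, lead it from $x$ to $x'$ in $K$ equal steps. Abort if $\|v\|$ would exceed $20K$.
6. Set $x=x'$ and $w=v$. If $\|w\|<6$, flag $x$ and end. Otherwise go to step 2.

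An abort ends the epoch at its last accepted point, or at its starting point if there is none. The first epoch starts at $0$. There are at most $J$ epochs, where $J$ is the least power of two with $J\ge10\Delta/H$.

## 5. Theoretical Analysis

We use the two assumptions of Sun et al. (2025). All proofs are in Appendix A.

**Assumption 1.** $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le\lambda\|x-y\|$ for all $x,y,\xi$.

**Assumption 2.** $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Write $\Gamma_L=H^{3(2/3)^L}$, so that $\Gamma_{L_*}<8$. In the units of $F$, take any $0<\rho\le2^{-5L-8}/\sqrt d$.

**Theorem 1 (Accuracy and State).** *Let $U\ge1$ and $0<p\le1/2$. With probability at least $1-p$, the RecZO tracker is accurate at every $t$. On every run it uses $O(d(\bar\sigma^2+\Gamma_LH^2)\log\frac1p)$ queries and at most*
$$d\big(\log_2(UL)+O(1)\big)+\operatorname{polylog}\big(dHU(1+\bar\sigma)/p\big)\ \text{ bits}.$$

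**Remark 1.** The anchors and fingerprints of all $L$ levels together take $O(1)$ bits per parameter. The term $\log_2L$ is the precision needed to add $L$ rounded links.

**Theorem 2 (Convergence).** *Suppose Assumptions 1 and 2 hold and $N=\lambda D_0/\epsilon^2\ge2$. Let $H$ be the largest power of two not exceeding $\max\{2,\min\{\sigma/\epsilon,N\}\}$, let $1\le L\le L_*$, and put*
$$T_L=\Gamma_L\,d\left(\frac{\lambda D_0\sigma}{\epsilon^3}+\frac{\lambda D_0+\sigma^2}{\epsilon^2}\right).$$

*(a) Stopped after a uniformly random number of epochs in $\{1,\dots,J\}$, RecZO uses $O(T_L)$ queries and returns $W$ with $\|\nabla f(W)\|\le\epsilon$ with probability at least $3/4$.*

*(b) Let $0<p\le1/2$. Run without the monitor and stopped at the first flag, RecZO tosses no coins, uses $O(T_L\log(N/p))$ queries and succeeds with probability at least $1-p$. For $p=c/N^2$, this gives $\mathbb E\|\nabla f(W)\|^2\le2\epsilon^2$.*

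*On every run, the total memory including the weights is at most*
$$d\big(\log_2N+\log_2L+O(1)\big)+\operatorname{polylog}\big(dN(1+\sigma/\epsilon)/p\big)\ \text{ bits},$$
*where $p=1/4$ in (a).*

**Remark 2.** For $L=L_*$ and a budget of $T$ queries, part (a) gives
$$\|\nabla f(W)\|^2=O\left(\Big(\frac{d\lambda D_0\sigma}T\Big)^{2/3}+\frac{d(\lambda D_0+\sigma^2)}T\right).$$
Here $\log_2L_*=\log_2\log_2\log_2H+O(1)$ for $H\ge4$. Like ZO-SPIDER-Coord, RecZO evaluates a sample at up to four points for each direction, whereas TeZO uses two.

**Theorem 3 (Lower Bounds).**

*(a) An $S$-bit method that finds $\|\nabla f(W)\|\le\epsilon$ with probability at least $1/2$ on every instance has $S\ge d(\log_2N-1)-1$, even if $\sigma=0$.*

*(b) There are absolute constants $U_0,c,C>0$ with the following property. Let $\Gamma\ge1$, let $L\ge C$ be an integer, and suppose that $H\ge(\Gamma L)^{3^{L+1}}$ and $d\ge C\log H$. Consider a randomized $S$-bit tracker for $\bar\sigma=H$ and $U=U_0$ that makes at most $\Gamma dH^2$ queries. If it is accurate at each $t$ with probability at least $2/3$ on every instance, then*
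$$S\ge c\,d\log_2L.$$

**Remark 3.** Suppose $d$ exceeds a sufficiently large power of $\log H$. For $\Gamma=\operatorname{polylog}H$, we may take $L=\lfloor\frac12\log_3\log H\rfloor$ in (b). With Theorem 1, the optimal state at SPIDER's query cost is therefore $\Theta(d\log\log\log H)$.

Now fix a large number $B$ of bits per parameter. Theorem 1 with $L=2^{B-O(1)}$ gives $\Gamma=O(H^{3(2/3)^L})$. Part (b) with $L=2^{O(B)}$ forces $\Gamma>H^{3^{-L-1}}/L$. So the optimal tracking cost, as $H\to\infty$, is $dH^{2+\exp(-2^{\Theta(B)})}$.

## 6. Conclusion

Under the assumptions of TeZO, the rate $(d/T)^{2/3}$ is attainable within a triple-logarithmic number of bits per parameter of the least possible memory. No gradient tracker with this query cost can use a state of smaller order.

Theorem 3(b) concerns trackers. Whether an optimizer that avoids tracking can remove the last triple logarithm remains open. The results are asymptotic statements about queries and memory: the constants are large, fingerprints are inverted by exhaustive search, and we claim no practical speedup.

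## A. Proofs of Main Theorems

### A.1 Proofs of Theorem 1

**Lemma 1.** *Let $\mu$ be the target of a sweep, with $\|\mu\|\le U$ and $U\ge1$. Let $V\ge1$ be at least $\bar\sigma^2$ for a gradient, or at least $\|a-a'\|^2$ for a difference. For $\theta\le1$, $p\le1/2$ and $\rho\le\theta/(4\sqrt d)$, a sweep produces $y$ with $\|y-\mu\|\le\theta$ with probability at least $1-p$. It uses $O(dV\theta^{-2}\log\frac1p)$ queries and $\operatorname{polylog}(dUV/(\theta p))$ bits.*

*Proof.* At each coordinate, take the median of $g$ means of $\lceil128V/\theta^2\rceil$ observations, where $g$ is the least odd integer above $32\ln(2/p)$. Round each observation to a multiple of $\theta/(2\sqrt d)$.

A central difference is within $\rho/2$ of the sample partial derivative. So replacing the observations by exact sample derivatives changes each entry of $y$ by at most $\theta/(2\sqrt d)$, and changes $y$ by at most $\theta/2$.

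For exact derivatives, let $Y_j\in\mathbb R^d$ collect the $j$-th means, and call $j$ good if $\|Y_j-\mu\|\le\theta/4$. By Chebyshev's inequality, each $j$ is good with probability at least $7/8$. By Hoeffding's inequality, at least $3g/4$ indices are good, except with probability $e^{-g/32}\le p/2$. In that case, each coordinate has at least $g/4$ good means that are at least as far from $\mu_i$ as the median. Summing over coordinates,
$$\tfrac g4\|\operatorname{med}_jY_j-\mu\|^2\le\sum_{j\text{ good}}\|Y_j-\mu\|^2\le g\theta^2/16.$$
The median is thus within $\theta/2$ of $\mu$.

Each observation has second moment $O(U^2+V)$. By Markov's inequality and a union bound, none exceeds a fixed polynomial in $dUV/(\theta p)$, except with probability $p/2$. We abort otherwise. The $g$ accumulators then have the stated size. ∎

**Lemma 2.** *The rounding (1) satisfies $\|qQ(y')-y'\|\le2\delta$ for all $y'$. If $\|y'-y\|\le\delta/G^2$, then $Q(y')-Q(y)\in\mathcal B(4/G)$.*

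*Proof.* Each entry moves by at most $2q$, which gives the first claim. Put $\beta_i=|y'_i-y_i|/q$, so that $\sum_i\beta_i\le d/G^2$. Always $|Q(y')_i-Q(y)_i|\le\beta_i+1$. For a coordinate outside the chosen bin, this difference vanishes unless $\beta_i\ge1/(2G)$, so it is at most $3G\beta_i$. The total is at most $d/G+3G\sum_i\beta_i\le4d/G$. ∎

**Lemma 3.** *(i) $\ln|\mathcal B(\alpha)|\le3d\sqrt\alpha$.*

*(ii) A point of $\Lambda(\delta)$ with norm at most $R$ can be stored in $d(\log_2(1+R/\delta)+O(1))$ bits.*

*(iii) There is an additive map $h:\mathbb Z^d\to\mathbb Z/P\mathbb Z$, injective on $\mathcal B(\alpha)$, with $\log P=O(d\sqrt\alpha+\log(2d))$.*

*Proof.* For $t>0$,
$$|\mathcal B(\alpha)|\le e^{t\alpha d}\Big(\sum_{z\in\mathbb Z}e^{-t|z|}\Big)^d\le e^{t\alpha d}(1+2/t)^d.$$
Taking $t=\alpha^{-1/2}$ proves (i). The points in (ii) rescale into $\mathcal B(R/\delta)$, and $t=1/\alpha$ proves (ii).

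For (iii), choose a prime $P\in(d|\mathcal B(2\alpha)|,2d|\mathcal B(2\alpha)|]$. A nonzero $z\in\mathcal B(2\alpha)$ has entries smaller than $P$ in absolute value, so $\sum_iz_i\omega^{i-1}$ has fewer than $d$ roots $\omega$ modulo $P$. Some $\omega$ is therefore a root for no such $z$. Set $h(z)=\sum_iz_i\omega^{i-1}$. ∎

We now prove the theorem.

**Anchors.** During step $t$, the pilots of $a_\ell(t)$ and $a_\ell(t-1)$, for $\ell<L$, lie within $\tau_\ell$ of $x_t$. By Lemma 2, each anchor is determined by $x_t$, its shift, and a vector in $\mathcal B(4/G_\ell)$. That vector takes $O(1+d2^{-\ell})$ bits. Also $\|a_\ell(t)-x_t\|\le3G_\ell^2\tau_\ell$, so link $\ell$ may use $V=36G_\ell^4\tau_{\ell-1}^2$. These facts hold on every run.

**Queries.** Level $\ell$ makes at most $3\cdot2^{\kappa_\ell}$ sweeps. Give each failure probability $p2^{-\kappa_\ell-\ell}/6$, and give the initial sweep $p/2$. Every target is fixed before its samples are drawn, so no sweep fails with probability at least $1-p$.

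The initial sweep costs $O(d(\bar\sigma^2+1)\log\frac1p)$. Since $V/\theta_\ell^2=O(4^{9\ell}\tau_{\ell-1}^2)$, the others cost
$$O\Big(dH^2\log\tfrac1p\sum_{\ell=1}^L4^{9\ell}(\kappa_\ell+\ell)\,2^{\kappa_\ell-2\kappa_{\ell-1}}\Big).$$
Let $s_\ell=\kappa(2/3)^{L-\ell}$. As $L\le L_*$, we have $s_\ell\ge(3/2)^{\ell-1}$. For $\ell\ge2$, $\kappa_\ell-2\kappa_{\ell-1}\le2-s_\ell/3$, so these terms sum to $O(1)$. The first term is $O(4^{s_1})=O(\Gamma_L)$.

**Accuracy.** Suppose no sweep fails. Let $z_\ell^-$ be the vector whose fingerprint was stored at the previous refresh of level $\ell$. Both $z_\ell^-$ and $z'_\ell$ are images under $Q_\ell^-$ of vectors within $2\theta_\ell=\delta_\ell/G_\ell^2$ of its pilot. By Lemma 2, $z_\ell^--z'_\ell\in\mathcal B(8/G_\ell)$. Hence $\zeta_\ell=z_\ell^--z'_\ell$, and step $t$ adds exactly $\sum_{\ell\in I}q_\ell(z_\ell-z_\ell^-)$ to $v$.

Write $z_\ell(t)$ for the latest vector of level $\ell$. Telescoping gives
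$$v_t=v_0+\sum_{\ell=1}^Lq_\ell\big(z_\ell(t)-z_\ell(0)\big).$$
Each rounded link has error at most $2\delta_\ell+\theta_\ell\le3\delta_\ell$. Therefore
$$\|v_t-\nabla F(x_t)\|\le\tfrac12+\tfrac1{64}+6\sum_\ell\delta_\ell<1.\tag{2}$$
The vector added in step 2 of Algorithm 1 is within $3/8$ of $\nabla F(x_t)-\nabla F(x_{t-1})$, so its norm is below $2$. Thus, at every moment of time step $t$,
$$\|v\|\le\|\nabla F(x_t)\|+4.\tag{3}$$

**Memory.** Abort if $\|v\|$ would exceed $U+4$. By (3), this happens only if a sweep fails. Since $v\in\Lambda(\delta_*)$ and $\delta_*\ge1/(64L)$, the vector $v$ takes $d(\log_2(UL)+O(1))$ bits. Anchors and fingerprints take $\sum_\ell O(d2^{-\ell}+\log(2d))$ bits. Histograms, shifts and counters are polylogarithmic because $4^L=\operatorname{polylog}H$. ∎

### A.2 Proofs of Theorem 2

**Descent.** A move satisfies $\|x'-x\|\le K$ and $\langle w,x'-x\rangle\le-K\|w\|/2$. If $\|w-\nabla F(x)\|\le\|w\|/4$, smoothness gives
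$$F(x')-F(x)\le-K\|w\|/4+K^2/2\le-K^2.\tag{4}$$
On every run, an epoch proposes at most $H$ moves, of total length below $2H$. All iterates therefore satisfy $\|x\|\le2HJ=O(N)$ and $\|\nabla F(x)\|\le\sqrt{2\Delta}+2HJ=O(N)$. We use this bound as $U$ in Lemma 1 for gradient sweeps.

**An epoch in which no sweep fails.** If $\gamma\le9$, then $\|\nabla F(x)\|\le10$. Otherwise
$$\|w-\nabla F(x)\|\le1+\gamma/16,\qquad\big|\|w\|-\gamma\big|\le2+\gamma/16.$$
For $\gamma>9$, these imply $6\le\|w\|\le2\gamma$ and the hypothesis of (4). Later moves satisfy that hypothesis by (2).

Step 5 is reached only while the accepted lengths sum to less than $H$. So the tracker runs for fewer than $H$ steps, and $K<H$, which gives $\|w\|<12K$. Hence $\|\nabla F\|\le16K$ on the segment, and (3) rules out an abort. A point flagged in step 6 has $\|\nabla F\|\le7$.

Unless the monitor intervenes, the epoch therefore either flags a point with $\|\nabla F\|\le10$ or decreases $F$ by $\sum K^2\ge H$.

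**Part (b).** Give the sweeps of each epoch total failure probability $p/J$. If none fails, some epoch raises a correct flag, because $JH>\Delta$. If there is no flag, return the last point. Since $\|\nabla F\|=O(N)$ always, $p=c/N^2$ gives the mean-square bound.

**Part (a).** Integrating along the segment shows that $F(x',\xi)-F(x,\xi)$ has variance at most $\bar\sigma^2K^2$. Before rounding, the cumulative errors of the monitor form a martingale. Its conditional variances sum to at most $\sum KH/(8\cdot10^6)\le H^2/(4\cdot10^6)$. Let $R$ be its largest absolute value. Doob's inequality gives $\mathbb ER^2\le H^2/10^6$.

Rounding adds at most $H/100$ to the cumulative error. Every accepted point passed the monitor, so on every run
$$F(x_{\rm end})-F(x_{\rm start})\le0.03H+R.$$

Cap the monitor's observations as in Lemma 1. Choose the failure probabilities so that a sweep fails or a cap is hit with probability at most $0.1$ per epoch. With probability at least $0.89$, neither happens and $R\le H/100$. On this event the monitor never intervenes, by (4).

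Let $A$ be the intersection of this event with $\{\|\nabla F(x_{\rm end})\|>10\}$. On $A$ the value of $F$ drops by at least $H$. Consequently
$$H\Pr(A)\le\mathbb E[F(x_{\rm start})-F(x_{\rm end})]+0.031H.$$
Averaging over the $J$ epochs, the output fails with probability at most $\Delta/(JH)+0.031+0.11<1/4$.

**Queries.** In (a), the monitor costs $O(\bar\sigma^2+H)$ per epoch. The total is $O(\Gamma_Ld(N/H)(\bar\sigma^2+H^2))$. With $\nu=\sigma/\epsilon$, the factor $(N/H)(\bar\sigma^2+H^2)$ is $O(N)$ for $\nu\le2$, $O(N\nu)$ for $2<\nu\le N$, and $O(\nu^2)$ for $\nu>N$. This gives $O(T_L)$. Part (b) costs an extra factor $O(\log(J/p))$.

**Memory.** Before the tracker starts, $x$ takes $d(\log_2N+O(1))$ bits and $w$ takes $O(d)$.

After a move of length $K^-$, the state holds $x\in\Lambda(K^-/2)$ and $v$ with $\|v\|\le20K^-$. These determine the next proposal. Its length is a power of two at most $20K^-/6$, so $K\le2K^-$. During the next segment we therefore have $x,x'\in\Lambda(K/4)$, $\|x'-x\|\le K$ and $\|v\|\le20K$.

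In either phase, with $K$ the latest accepted length, Lemma 3(ii) bounds the bits of these vectors by
$$d\big(\log_2(N/K)+\log_2(KL)+O(1)\big)=d\big(\log_2(NL)+O(1)\big).$$
Here we used $K\le H\le N$. The points read by the tracker are determined by $x$, $x'$ and a counter. Everything else takes $O(d)$ bits plus a polylogarithmic term. ∎

### A.3 Proofs of Theorem 3

**Part (a).** Draw $W_\star$ uniformly from the ball of radius $D_0/(2\epsilon)$ around $W_0$. Let $f$ be the radial Huber function centered at $W_\star$, with $\|\nabla f(W)\|=\min\{\lambda\|W-W_\star\|,2\epsilon\}$. It is $\lambda$-smooth and has gap at most $D_0$. Success requires $\|W-W_\star\|\le\epsilon/\lambda$. There are at most $2^S$ outputs, so comparing volumes gives $1/2\le2^S(2/N)^d$. ∎

For part (b), we first show that summing a Gaussian stream needs memory even with slight access to its past. Information is measured in nats, and $\mathsf H$ denotes entropy.

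**Lemma 4.** *Let $X_1,\dots,X_L\sim\mathcal N(0,I_d/L)$ be independent, and let each of $M_0,\dots,M_L$ take at most $2^S$ values. Put $\mathcal F_i=(X_{\le i},M_{\le i})$ and $Y=\sum_\ell X_\ell+Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of everything else. Suppose that:*

1. *$X_{>i}$ is independent of $\mathcal F_i$;*
2. *given $(X_{\le i},M_i)$, the pair $(X_{>i},M_{>i})$ is independent of $M_{<i}$;*
3. *$I(X_{\le i};M_j\mid M_i)\le d/(200L)$ for $i<j$;*
4. *$I(Y;M_L)\ge d/200$.*

*Then $S\ge d\lfloor\log_{1600}L\rfloor/1600$. The same holds if all hypotheses are conditional on a variable independent of $(X_1,\dots,X_L,Z)$.*

*Proof.* Set $X_\ell=0$ outside $1\le\ell\le L$, $M_\ell=M_0$ for $\ell<0$, and $M_\ell=M_L$ for $\ell>L$. Let $R=1600$, $\Phi_j=I(Y;M_j)$ and $E_j(i)=\mathsf H(M_j\mid\mathcal F_i)$. Note that $\Phi_0=0$ and that $E_j$ is nonincreasing.

Fix $b\in\{R,R^2,\dots\}$ with $b\le L$, and put $i=j-b$ and $i'=j-b/R$. The chain rule and hypotheses 2 and 3 give
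$$\Phi_j-\Phi_i\le I(Y;M_j\mid M_i)\le\frac d{200L}+I(Y;M_j\mid\mathcal F_i).$$
Let $A_1$ and $A_2$ be the sums of the $X_\ell$ over $(i,i']$ and $(i',j]$. Split $Z=Z_1+Z_2$ into independent $\mathcal N(0,I/2)$ parts. The terms $X_{>j}$ are independent noise, so
$$I(Y;M_j\mid\mathcal F_i)\le I(A_1+Z_1;M_j\mid\mathcal F_i)+I(A_2+Z_2;M_j\mid\mathcal F_i,A_1+Z_1).$$
The second term is at most the difference of the differential entropies of $A_2+Z_2$ and $Z_2$. This is at most $\frac d2\ln(1+\frac{2b}{RL})\le\frac{db}{RL}$.

For the first term, let $\pi=\mathcal N(0,aI)$ be the law of $A_1$, where $a\le b/L$. Talagrand's inequality (1996) states that $W_2^2(\pi',\pi)\le2a\,\mathrm{KL}(\pi'\|\pi)$ for every law $\pi'$. By convexity of KL along an optimal coupling, the divergence after adding $Z_1$ to both laws is at most $W_2^2(\pi',\pi)$. Take $\pi'$ to be the law of $A_1$ given $(\mathcal F_i,M_j)$. The first term is then at most
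$$\frac{2b}LI(A_1;M_j\mid\mathcal F_i)\le\frac{2b}L\big(E_j(i)-E_j(i')\big).$$

Now sum over $1\le j<L+b$, which is at most $2L$ terms. The differences $\Phi_j-\Phi_{j-b}$ add up to $b\Phi_L$. Dividing by $b$,
$$\frac d{200}\le\frac d{100b}+\frac d{800}+\frac2L\sum_{j=1}^{2L}\big(E_j(j-b)-E_j(j-b/R)\big).$$
The last term is therefore at least $d/400$. Summed over the $\lfloor\log_RL\rfloor$ values of $b$, it telescopes to at most $4S\ln2$. This proves the bound. In the conditional version, every quantity carries the additional conditioning. ∎

**Part (b).** We add a query counter of at most $d$ bits, so that the tracker respects the budget $T=\Gamma dH^2$ and produces outputs whatever answers it receives. We also let it read the entire revealed path.

*The instance.* Put $n_1=\lceil\Gamma L^5\rceil$ and $n_{\ell+1}=n_\ell^3$. Take a rooted tree of depth $L$ with $n_\ell$ nodes at depth $\ell$ and equal branching within each depth. Let $r_\ell=H/(50Ln_\ell)$. Since $n_L\le(\Gamma L)^{2\cdot3^L}$, the radius $r_L$ exceeds any prescribed constant when $C$ is large.

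The root has center $0$. A node $u$ at depth $\ell$ has center
$$c_u=c_{\mathrm{parent}(u)}+10r_\ell\,\omega_u/\sqrt d,$$
where the $\omega_u$ are independent uniform sign vectors. Its ball has center $c_u$ and radius $r_\ell$. As $11r_{\ell+1}<r_\ell/2$, each child's ball lies strictly inside the half-radius ball of $u$.

Fix a smooth radial cutoff $\psi$ equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Define
$$b_u(x;y)=\psi\big((x-c_u)/r_\ell\big)\langle y,x-c_u\rangle.$$
Its gradient and Hessian have norms at most $C_\psi\|y\|$ and $C_\psi\|y\|/r_\ell$, for an absolute constant $C_\psi\ge1$. Draw independent hidden parameters $\varphi_u\sim\mathcal N(0,\frac{100}{Ld}I)$ and set
$$F(x,\xi)=\sum_{u\ne\mathrm{root}}b_u(x;\varphi_u+\xi_u).$$
The noises $\xi_u$ are independent $\mathcal N(0,s_\ell^2I)$ vectors with $s_\ell=r_\ell/(4C_\psi\sqrt d)$, conditioned on $\|\xi_u\|\le2s_\ell\sqrt d$.

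Call the instance *valid* if sibling balls are disjoint and every sum of the $\varphi_u$ from the root to a node has norm at most $20$. In a valid instance, the balls containing a given point form a chain, and all their bumps except the deepest are linear near that point. Hence:

- sample Hessians have norm at most $40C_\psi/r_L+1/2\le1$;
- $\|\nabla F\|\le U_0:=20+40C_\psi$;
- the gradient noise has mean zero and norm at most $\sum_\ell r_\ell/2\le H$.

The path tours the centers depth first, along straight segments. It needs at most $22\sum_\ell n_\ell r_\ell<H$ steps and then stays still. The *episode* of $u$ begins when the first step toward $c_u$ is revealed, and ends on the return to its parent. At a leaf center, $\nabla F$ equals the sum of the $\varphi_u$ along that branch.

*An ideal oracle.* Consider the oracle that uses unconditioned Gaussian noise and omits every node whose episode has not begun.

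Before the episode of $u$, the ideal run is independent of $\omega_u$. Two sign vectors that place $c_u$ within $r_\ell$ of a given point differ in at most $d/100$ entries. By Hoeffding's inequality, a given query hits the ball of a given omitted node with probability at most $e^{-d/3}$. The same bound holds for the overlap of two sibling balls, and for a violation of each Gaussian norm bound above.

Thus the instance is valid and the real and ideal runs can be coupled to agree, except with probability $(H^2+H+2TH)e^{-d/3}\le1/15$. Here we used $T\le dH^3$ and $d\ge C\log H$. The ideal run is therefore accurate at each leaf with probability at least $3/5$. From now on we study that run.

*The stream.* Choose a leaf uniformly and independently of the run, with branch $u_1,\dots,u_L$. All information quantities below are conditional on this leaf, all centers, and all parameters off the branch.

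Put $X_\ell=\sqrt d\,\varphi_{u_\ell}/10$. For $\ell<L$, let $M_\ell$ be the state just before the episode of $u_{\ell+1}$. Let $M_L$ be the state that gives the output at the leaf. Hypothesis 1 of Lemma 4 holds because later nodes are omitted. Hypothesis 2 holds because samples and coins are fresh.

For hypothesis 4, let $\hat v$ be the output at the leaf multiplied by $\sqrt d/10$. For large $d$, we have $\|Z\|\le1.1\sqrt d$ with probability at least $0.9$. So $\|Y-\hat v\|\le1.2\sqrt d$ with probability at least $1/2$. If $Y\sim\mathcal N(0,2I)$ were independent of $\hat v$, this event would have probability at most $\Pr(\chi_d^2\le0.72d)\le e^{-d/60}$. Data processing gives
$$I(Y;M_L)\ge d/120-\ln2\ge d/200.$$

*Access to the past.* It remains to check hypothesis 3 for $1\le i<L$. Let $T_i$ count the queries between $M_i$ and $M_L$. They all occur in the episode of $u_{i+1}$. Episodes at one depth are disjoint and $u_{i+1}$ is uniform, so $\mathbb ET_i\le T/n_{i+1}$.

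Fix $M_i$. Let $P_\vartheta$ be the joint law of $X_{>i}$ and this part of the run when $(\varphi_{u_1},\dots,\varphi_{u_i})=\vartheta$. A call with $k$ points depends on $\varphi_{u_\ell}+\xi_{u_\ell}$ only through an orthogonal projection $\Pi_\ell$ of rank at most $k$. The chain rule gives
$$\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le\mathbb E_\vartheta\sum_{\rm calls}\sum_{\ell\le i}\frac{\|\Pi_\ell(\vartheta_\ell-\vartheta'_\ell)\|^2}{2s_\ell^2}.$$
The projections are generated under $P_\vartheta$, so they do not depend on $\vartheta'$. Averaging over $\vartheta'\sim\mathcal N(\vartheta,wI)$ therefore bounds the right side by $w\,\mathbb E_\vartheta T_i/s_i^2$.

Let $\bar P$ be the mixture of the $P_{\vartheta'}$ over $\vartheta'\sim\mathcal N(0,wI)$. Compare $P_\vartheta\otimes\mathcal N(\vartheta,wI)$ with the joint law defining this mixture. Data processing yields
$$\mathrm{KL}(P_\vartheta\|\bar P)\le\frac{\|\vartheta\|^2}{2w}+\frac{w\,\mathbb E_\vartheta T_i}{s_i^2}.$$
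Mutual information is at most the average divergence to any reference law, and $\mathbb E\|\vartheta\|^2\le100$. Hence, for $j>i$,
$$I(X_{\le i};M_j\mid M_i)\le\inf_{w>0}\Big(\frac{50}w+\frac{wT}{n_{i+1}s_i^2}\Big)\le3000\,C_\psi\,dL\sqrt{\Gamma/n_i}\le\frac d{200L}.$$
The last step uses $n_i\ge\Gamma L^5$ and $L\ge C$.

Lemma 4 now gives $S+d\ge d\lfloor\log_{1600}L\rfloor/1600$. For large $C$, this implies $S\ge cd\log_2L$. ∎
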